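# A short proof of the Lebesgue inequalities for the weak greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive the estimates of Dilworth, Kutzarova and Oikhberg for the Lebesgue and Chebyshevian Lebesgue constants of a quasi-greedy basis from one elementary lemma. The proof replaces the cube of the quasi-greedy constant by its square, and an example over the reals shows that this exponent is optimal. The same argument gives their estimate for the residual Lebesgue constant when the conservative parameter is at least 1, as it is for normalized bases. Without this restriction their residual upper estimate can fail, and we prove a corrected form.

**Keywords** Weak greedy algorithm · Quasi-greedy basis · Democracy · Lebesgue constant

**Mathematics Subject Classification** Primary 46B15; Secondary 41A65

## 1 Introduction

The purpose of this note is to give a short, self-contained proof of the main results of [8], which compare the error of the weak greedy algorithm with the best possible error.

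Let $X$ be an infinite dimensional Banach space, real except in the Appendix. By a *basis* we mean a sequence $(e_i)$ with dense linear span and biorthogonal functionals $(e_i^*)$, both sequences being bounded. For $x\in X$ and finite $A\subset\mathbb N$, write

$$x_i=e_i^*(x),\qquad P_Ax=\sum_{i\in A}x_ie_i,\qquad \mathbf 1_A=\sum_{i\in A}e_i .$$

Note that $x_i\to0$. Let $\sigma_n(x)$ be the distance from $x$ to the set of linear combinations of $n$ basis vectors. It is positive if $x$ has more than $n$ non-zero coefficients. Put $\hat\sigma_n(x)=\|x-P_{[1,n]}x\|$.

Fix $t\in(0,1]$. A finite set $A$ is *$t$-greedy* for $x$ if $|x_i|\ge t|x_j|$ whenever $i\in A$ and $j\notin A$. For $t=1$ we say *greedy*. The basis is *$\mathfrak K$-quasi-greedy* if $\mathfrak K<\infty$ is the least constant such that

$$\|P_Ax\|\le\mathfrak K\|x\|\quad\text{for every }x\text{ and every greedy set }A\text{ for }x.$$

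As in [8], ties may be broken in any way. Clearly $\mathfrak K\ge1$.

Given a $t$-greedy set $A$ of cardinality $n$, put $\mathbf G_n^t(x)=P_Ax$, and let $\mathbf{CG}_n^t(x)$ be a best approximation to $x$ from $\operatorname{span}[e_i:i\in A]$. The *Lebesgue constant* and its *Chebyshevian* and *residual* versions are

$$\mathbf L(n,t)=\sup\frac{\|x-\mathbf G_n^t(x)\|}{\sigma_n(x)},\quad 
\mathbf L_{\rm ch}(n,t)=\sup\frac{\|x-\mathbf{CG}_n^t(x)\|}{\sigma_n(x)},\quad 
\mathbf L_{\rm re}(n,t)=\sup\frac{\|x-\mathbf G_n^t(x)\|}{\hat\sigma_n(x)}.$$

The suprema run over all $x$ with non-zero denominator and all choices of $A$. The estimates involve the *unconditionality parameters* $\mathbf k(n)=\sup_{|A|\le n}\|P_A\|$ and $\mathbf k_c(n)=\sup_{|A|\le n}\|I-P_A\|$, and the *disjoint democracy parameter*

$$\boldsymbol\mu_d(n)=\sup\Big\{\frac{\|\mathbf 1_D\|}{\|\mathbf 1_E\|}: 1\le|D|=|E|\le n,\ D\cap E=\emptyset\Big\}\ \ge 1 .$$

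Dropping disjointness gives the *democracy parameter* $\boldsymbol\mu(n)$. Requiring $\max D\le n<\min E$ gives the *conservative parameter* $\mathbf c(n)$.

Building on [9, 10], Dilworth, Kutzarova and Oikhberg [8, Theorems 3.1, 4.1 and 5.1] state that every $\mathfrak K$-quasi-greedy basis satisfies

$$\max\{\mathbf k_c(n),t^{-1}\boldsymbol\mu_d(n)\}\le\mathbf L(n,t)\le1+2\mathbf k(n)+8t^{-1}\mathfrak K^3\boldsymbol\mu_d(n),\tag{1.1}$$

$$(2t\mathfrak K)^{-1}\boldsymbol\mu_d(n)\le\mathbf L_{\rm ch}(n,t)\le20t^{-1}\mathfrak K^3\boldsymbol\mu_d(n),\tag{1.2}$$

$$t^{-1}\mathbf c(n)\le\mathbf L_{\rm re}(n,t)\le1+4\mathfrak K^2+8t^{-1}\mathfrak K^3\mathbf c(n).\tag{1.3}$$

The simplest earlier treatment known to us is that of Berná, Blasco and Garrigós [3], who obtain $\mathbf L(n,1)\le\mathbf k_c(2n)+8\mathfrak K^2\boldsymbol\mu(n)$. They write the truncation operator of [6] as an integral. From this they estimate signed indicator sums over greedy sets [3, Lemma 2.1], as was done by Abel summation in [7]. They then bound the error by a superdemocracy parameter, and return to democracy through unconditionality for constant coefficients [3, Lemmas 2.7, 3.3 and 3.4]. The weak Chebyshev algorithm is treated along these lines in [4]. Estimates in terms of other parameters appear in [1, 2, 5].

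We keep the integral formula of [3], but apply quasi-greediness directly to the truncated vector. Its largest coefficients are tied, so *every* set of them is greedy, including the sets of constant sign to which democracy applies. The intermediate lemmas and their parameters are then unnecessary. The Chebyshev estimate needs no separate truncation lemma either, since it suffices to delete the large coefficients.

The remaining ingredients are known. Matching blocks of equal size is used in [3, Lemma 3.4], and the decompositions of the error are adapted from [6, 10]. The test vectors for the lower estimates are essentially those of [8, 9].

Section 2 contains the lemma. In Sects. 3 and 4 we prove (1.1) and (1.2), with $6\mathfrak K^2$ and $14\mathfrak K^2$ in place of $8\mathfrak K^3$ and $20\mathfrak K^3$. In Sect. 5 we prove a residual estimate which implies (1.3) when $\mathbf c(n)\ge1$, and show that the upper bound in (1.3) can fail for small $\mathbf c(n)$. Section 6, which is not needed for these proofs, shows that the exponent 2 cannot be lowered. Complex scalars are handled in the Appendix.

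## 2 A preliminary result

We use the fact that a convex function on a cube attains its maximum at a vertex.

**Lemma 2.1** *Let $(e_i)$ be $\mathfrak K$-quasi-greedy, and let $D,E$ be disjoint sets with $|D|=|E|\le n$. Suppose $u,y\in X$ and $s\ge0$ satisfy $|u_i|\le s$ on $D$ and $|y_i|\ge s$ on $E$. Then*

$$\|P_Du\|\le3\mathfrak K(\mathfrak K+1)\boldsymbol\mu_d(n)\|y\|.$$

*If $\max D\le n<\min E$, then $\boldsymbol\mu_d(n)$ can be replaced by $\mathbf c(n)$.*

*Proof* We may assume $s>0$. Set

$$v=y-\int_0^1P_{\{i\,:\,r|y_i|>s\}}\,y\;dr .$$

The integrand takes finitely many values, each a greedy projection of $y$, so $\|v\|\le(\mathfrak K+1)\|y\|$. Integrating coordinatewise gives $v_i=y_i$ if $|y_i|\le s$, and $v_i=s\operatorname{sign}y_i$ otherwise. Hence every $T\subset E$ is greedy for $v$, and

$$\Big\|s\sum_{i\in T}\operatorname{sign}(y_i)e_i\Big\|=\|P_Tv\|\le\mathfrak K(\mathfrak K+1)\|y\|.\tag{2.1}$$

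By convexity, we may assume $u_i=\pm s$ on $D$. List $D$ with the positive $u_i$ first, and $E$ with the positive $v_i$ first. Cut both lists wherever either changes sign. This gives at most three pairs of blocks $D_j,E_j$ of equal size, with $u_i$ constant on $D_j$ and $v_i$ constant on $E_j$. Therefore

$$\|P_{D_j}u\|=s\|\mathbf 1_{D_j}\|\le\boldsymbol\mu_d(n)\,s\|\mathbf 1_{E_j}\|=\boldsymbol\mu_d(n)\|P_{E_j}v\|,$$

and likewise with $\mathbf c(n)$ if $\max D\le n<\min E$. Sum over $j$ and use (2.1). □

## 3 The Lebesgue constant

Since $3\mathfrak K(\mathfrak K+1)\le6\mathfrak K^2$, the following result contains (1.1).

**Theorem 3.1** *Every $\mathfrak K$-quasi-greedy basis satisfies*

$$\max\{\mathbf k_c(n),t^{-1}\boldsymbol\mu_d(n)\}\le\mathbf L(n,t)\le1+2\mathbf k(n)+3t^{-1}\mathfrak K(\mathfrak K+1)\boldsymbol\mu_d(n).$$

*Proof (The lower estimates)* Take disjoint non-empty sets $D,E$ with $|D|=|E|\le n$, and a set $C$ of cardinality $n-|D|$ disjoint from both. Put

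$$A=E\cup C,\qquad x=\mathbf 1_D+t\mathbf 1_A.\tag{3.1}$$

Then $A$ is $t$-greedy for $x$, $|A|=n$, and $x-P_Ax=\mathbf 1_D$. Also $\sigma_n(x)\le\|x-P_{D\cup C}x\|=t\|\mathbf 1_E\|$. Thus $\mathbf L(n,t)\ge t^{-1}\boldsymbol\mu_d(n)$.

Next, let $y$ be a finite linear combination of the $e_i$, and let $|A|\le n$ with $y\ne P_Ay$. Adding to $A$ indices where $y$ vanishes, we may assume $|A|=n$. For large $R$, the set $A$ is greedy for $x=y+R\mathbf 1_A$, and $\sigma_n(x)\le\|y\|$. Hence $\|y-P_Ay\|=\|x-P_Ax\|\le\mathbf L(n,t)\|y\|$. By density, $\mathbf k_c(n)\le\mathbf L(n,t)$. □

*Proof (The upper estimate)* Let $A$ be $t$-greedy for $x$, and let $z\in\operatorname{span}[e_i:i\in B]$, where $|A|=|B|=n$. Put

$$y=x-z,\qquad D=B\setminus A,\qquad E=A\setminus B,\qquad M=\max_{i\notin A}|x_i|.\tag{3.2}$$

Then $|D|=|E|$, $|x_i|\le M$ on $D$, and $|y_i|=|x_i|\ge tM$ on $E$. Since $z=P_Az+P_Dz$,

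$$x-P_Ax=(y-P_Ay-P_Dy)+P_Dx.\tag{3.3}$$

The first term has norm at most $(1+2\mathbf k(n))\|y\|$. Lemma 2.1, with $u=tx$ and $s=tM$, bounds the second by $3t^{-1}\mathfrak K(\mathfrak K+1)\boldsymbol\mu_d(n)\|y\|$. Take the infimum over $B$ and $z$. □

## 4 The Chebyshevian Lebesgue constant

**Theorem 4.1** *Every $\mathfrak K$-quasi-greedy basis satisfies*

$$\frac{\boldsymbol\mu_d(n)}{2t\mathfrak K}\le\mathbf L_{\rm ch}(n,t)\le\mathfrak K+1+\frac{6\mathfrak K(\mathfrak K+1)\boldsymbol\mu_d(n)}{t}\le\frac{14\mathfrak K^2\boldsymbol\mu_d(n)}t .$$

*Proof (The upper estimate)* Keep the notation (3.2), and put

$$\Lambda=\{i:|y_i|>M\}\subset A\cup B,\qquad h=y-P_\Lambda y.\tag{4.1}$$

As $\Lambda$ is greedy for $y$, we have $\|h\|\le(\mathfrak K+1)\|y\|$. The vector $x-h=z+P_\Lambda y$ lies in $\operatorname{span}[e_i:i\in A\cup D]$, so

$$\|x-\mathbf{CG}_n^t(x)\|\le\|x-P_A(x-h)\|=\|h+P_D(x-h)\|.$$

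On $D$ we have $|x_i-h_i|\le2M$. Apply Lemma 2.1 with $u=t(x-h)/2$ and $s=tM$, and take the infimum over $B$ and $z$. □

*Proof (The lower estimate)* Take $x$ and $A$ from (3.1), and let $w=x-\mathbf{CG}_n^t(x)$. Then $w_i=1$ on $D$. Both $\Gamma=\{i:|w_i|>1\}$ and $\Gamma\cup D$ are greedy for $w$, so

$$\|\mathbf 1_D\|=\|P_{\Gamma\cup D}w-P_\Gamma w\|\le2\mathfrak K\|w\|\le2\mathfrak K\,\mathbf L_{\rm ch}(n,t)\,t\|\mathbf 1_E\|.$$

Take the supremum over $D$ and $E$. □

## 5 The residual Lebesgue constant

**Theorem 5.1** *Every $\mathfrak K$-quasi-greedy basis satisfies*

$$t^{-1}\mathbf c(n)\le\mathbf L_{\rm re}(n,t)\le\mathfrak K+1+t^{-1}\mathfrak K(\mathfrak K+1)\big(1+3\mathbf c(n)\big).$$

If $\mathbf c(n)\ge1$, the right side is at most $1+\mathfrak K+8t^{-1}\mathfrak K^2\mathbf c(n)$, and (1.3) follows. This applies whenever $\|e_i\|\ge\|e_j\|$ for some $i\le n<j$, and so to every normalized basis.

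*Proof (The upper estimate)* Use (3.2) and (4.1) with $B=[1,n]$ and $z=P_Bx$. Then $\|y\|=\hat\sigma_n(x)$, $y$ vanishes on $B$, and $\Lambda\subset E$. Thus (3.3) becomes

$$x-P_Ax=h-P_{E\setminus\Lambda}y+P_Dx.$$

As before, $\|h\|\le(\mathfrak K+1)\|y\|$, and Lemma 2.1 gives $\|P_Dx\|\le3t^{-1}\mathfrak K(\mathfrak K+1)\mathbf c(n)\|y\|$. On $E\setminus\Lambda$ we have $|y_i|\le M$. Hence $tP_{E\setminus\Lambda}y$ is zero if $M=0$, and otherwise is a convex combination of the vectors in (2.1), with $s=tM$. In either case its norm is at most $\mathfrak K(\mathfrak K+1)\|y\|$. □

*Proof (The lower estimate)* In (3.1), take $\max D\le n<\min E$ and $C=[1,n]\setminus D$. Then $x-P_Ax=\mathbf 1_D$ and $\hat\sigma_n(x)=t\|\mathbf 1_E\|$. □

*Remark 5.2* The upper bound in (1.3) can fail when $\mathbf c(n)$ is small. There exist quasi-greedy Schauder bases which are not unconditional [10]. Let $(f_i)$ be one, with constant $\mathfrak K$, in a space $Y$. Choose a finitely supported $y$ and a subset $T$ of its support with $\|y-P_Ty\|>(2+4\mathfrak K^2)\|y\|$. Put $n=|T|$, and fix $t$ so small that $T$ is $t$-greedy for $y$.

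In $\ell_1^n\oplus_1Y$, take the basis formed by the unit vectors of $\ell_1^n$ multiplied by $\delta>0$, followed by $(f_i)$. A greedy set restricts to a greedy set in each summand, so the quasi-greedy constant is still $\mathfrak K$. The vector $(0,y)$ gives $\mathbf L_{\rm re}(n,t)>2+4\mathfrak K^2$. However, $\mathbf c(n)\le n\delta\sup_i\|f_i^*\|$, so (1.3) fails for small $\delta$.

## 6 Sharpness of the exponent

The proof of Lemma 2.1 uses quasi-greediness twice. The following example shows that both resulting factors are needed.

**Proposition 6.1** *Let $N\in\mathbb N$ and $n=N^2$. There is an equivalent norm on real $\ell_1$ for which the unit vector basis satisfies $\boldsymbol\mu_d(n)=\mathbf c(n)=1$ and $N/4\le\mathfrak K\le11N$, while*

$$\min\{\mathbf L(n,t),\mathbf L_{\rm ch}(n,t),\mathbf L_{\rm re}(n,t)\}\ge\frac{N^2}{2t}\qquad(0<t\le1).$$

Letting $t\to0$ and then $N\to\infty$, we see that the factor $\mathfrak K(\mathfrak K+1)$ cannot be replaced by $o(\mathfrak K^2)$ in any of Theorems 3.1, 4.1 and 5.1.

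*Proof* Put $J=[n+1,2n]$, $y=\sum_{i\in J}(-1)^i\frac{i}{2n}e_i$, and $y^{(m)}=P_{[m,2n]}y$ for $m\in J$. Define

$$\|x\|=\inf\Big\{\|g\|_1+|a|+N\sum_{m\in J}|b_m|\ :\ x=g+ay+\sum_{m\in J}b_my^{(m)}\Big\}.$$

Then $\|x\|\le\|x\|_1\le n\|x\|$ and $\|x\|\ge\sum_{i\le n}|x_i|$. The non-zero coefficients of each $y^{(m)}$ alternate in sign and increase in modulus to 1, so their sum has modulus at most 1. Hence $|\sum_ix_i|\le\|x\|$. It follows that $\|\mathbf 1_A\|=|A|$ for all finite $A$, and $\boldsymbol\mu_d(n)=\mathbf c(n)=1$.

To bound $\mathfrak K$, let $\|x\|<1$. Write $x=g+ay+h$, where $h=\sum b_my^{(m)}$ and $\|g\|_1+|a|+N\sum|b_m|\le1$. Then $\|h\|_\infty\le1/N$ and $\|g+h\|_1\le N$. Let $A$ be greedy for $x$, and choose $s$ with $|x_i|\ge s$ on $A$ and $|x_i|\le s$ off $A$. We have $\|P_A(g+h)\|\le N$, so it remains to estimate $aP_Ay$ for $a\neq0$.

The set $T=\{i\in J:|ay_i|>s\}$ is a possibly empty final segment of $J$, so $\|aP_Ty\|\le N$. If $i\in J$ belongs to exactly one of $A$ and $T$, then $s$ lies between $|x_i|$ and $|ay_i|$. Therefore

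$$\big||ay_i|-s\big|\le|g_i|+1/N .$$

At most $N-1$ such indices have $|g_i|>1/N$. For the others, $|ay_i|$ lies in a fixed interval of length $4/N$. These numbers are at least $|a|/(2N^2)$ apart, so there are at most $1+8N/|a|$ of them. Consequently,

$$\|aP_Ay-aP_Ty\|\le|a|\,(N+8N/|a|)\le9N .$$

Adding the three estimates gives $\mathfrak K\le11N$.

Finally, $J$ is $t$-greedy for $x=\mathbf 1_{[1,n]}+2ty$, and $0<\sigma_n(x)\le\hat\sigma_n(x)\le2t$. Every approximant supported on $J$ has error at least $n$, so all three Lebesgue constants are at least $N^2/(2t)$. Letting $t\to0$ in Theorem 3.1 now gives $N^2/2\le6\mathfrak K^2$, whence $\mathfrak K\ge N/4$. □

## Appendix: The complex case

**Theorem A.1** *For a $\mathfrak K$-quasi-greedy basis of a complex Banach space, the lower estimates of Theorems 3.1, 4.1 and 5.1 hold, and*

$$\mathbf L(n,t)\le1+2\mathbf k(n)+32t^{-1}\mathfrak K^2\boldsymbol\mu_d(n),\qquad\mathbf L_{\rm ch}(n,t)\le66t^{-1}\mathfrak K^2\boldsymbol\mu_d(n),$$

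$$\mathbf L_{\rm re}(n,t)\le\mathfrak K+1+t^{-1}\mathfrak K(\mathfrak K+1)\big(1+16\mathbf c(n)\big).$$

This implies parts 1 and 2 of [8, Theorem 6.5], and part 3 when $\mathbf c(n)\ge1$.

*Proof* With $\operatorname{sign}a=a/|a|$, the proof of (2.1) is unchanged. For finitely many vectors $w_i$ and scalars $|a_i|\le1$,

$$\Big\|\sum_ia_iw_i\Big\|\le4\max_S\Big\|\sum_{i\in S}w_i\Big\|.$$

To see this, split the real and imaginary parts of $a_i$ into positive and negative parts, and apply convexity to each of the four sums. In the setting of Lemma 2.1, use this inequality first for the vectors $e_i$ and then for $v_ie_i$:

$$\|P_Du\|\le4s\max_{S\subset D}\|\mathbf 1_S\|\le4\boldsymbol\mu_d(n)\,s\max_{T\subset E}\|\mathbf 1_T\|\le16\boldsymbol\mu_d(n)\max_{T\subset E}\|P_Tv\|.$$

The same holds with $\mathbf c(n)$ if $\max D\le n<\min E$. Thus Lemma 2.1 is valid with 16 in place of 3, and the proofs of the three theorems need no other change. □
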